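# How Much Can Parallel Servers Accelerate Federated Learning? Tight Bounds for Strongly Convex Training

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parallel Federated Learning (PFL) replaces one parameter server (PS) by $M$ cooperating PSes, because clients are far apart and one PS has limited capacity. We determine the value of each reason by comparing the best possible PFL system with the best possible single PS. We consider $N$ smooth, strongly convex losses with condition number $\kappa$, exact local oracles, free computation and fixed symmetric delays. Time is the asymptotic worst-case time per factor $e$ of accuracy, over all model dimensions. With unlimited capacity, we find the optimal single-PS time exactly. Parallel PSes then give no speed-up on trees, at most $\sqrt2$ in the plane, at most $\sqrt m$ in $\mathbb R^m$, and $O(\log M)$ in any network. Each bound is tight in the worst case. Next, let each PS handle $b$ models per unit time, with every message charged as one model, and let $\kappa\ge2$. On trees, planar graphs, the plane and the sphere, the optimal time is $\Theta(T^*+U/(Mb))$, where $T^*$ is the single-PS time with unlimited capacity and $U=N/\ln(1+\sqrt{N/\kappa})$. It is attained with all PSes at one site. In arbitrary networks this formula holds within a factor $O(\log M)$. The lower bounds cover every placement, overlay and randomized algorithm.**

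***Index Terms*—Parallel federated learning, minimax rate, network delay, server capacity, metric embedding.**

## I. Introduction

Federated Learning (FL) trains a common model on data that stay with the clients [2]. Its standard architecture has a single PS. Liu *et al.* [1] identified two weaknesses of this design: no location is close to all of a dispersed population, and one PS can serve only a limited number of clients. They proposed PFL, in which PSes at different locations serve nearby clients and mix parameters over an overlay. They proved that their algorithm P-FedAvg converges, and showed that its rounds can be shorter than those of FedAvg.

A comparison of two algorithms does not show which architecture is better. A single PS need not wait for its farthest client, and parallel PSes need not use a fixed mixing matrix. Three questions therefore remain. *1) How fast can one PS train a model? 2) How much can be gained by spreading PSes geographically? 3) When capacity is limited, how many PSes are useful, and where should they be?*

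We answer these questions for smooth, strongly convex losses with exact local oracles. Our model counts propagation delays and messages. It does not count computation time or give credit for compression. Performance is the time constant $\tau$, meaning that accuracy $\varepsilon$ takes time $\tau\ln(1/\varepsilon)+O(1)$ in every dimension.

1. **One PS.** Let $r_j$ be the delay between client $j$ and the PS. With unlimited capacity, the optimal time constant $T^*$ is the root $T$ of
$$\frac1N\sum_{j=1}^N\sinh^2\frac{r_j}{T}=\frac1{\kappa-1},$$
minimized over the location of the PS (Theorem 2).
2. **Geography.** With unlimited capacity, the largest speed-up from parallel PSes is exactly $1$ on trees. Its supremum is exactly $\sqrt m$ in $\mathbb R^m$, and $\Theta(\log M)$ over all networks with $M$ PSes. It is bounded on planar graphs and on the sphere (Theorem 4).
3. **Capacity.** For $\kappa\ge2$, one algorithm attains both the time $T^*$ and the optimal number of uploads, up to constants (Theorem 3). On trees, planar graphs, the plane and the sphere, this determines the optimal speed-up. For $\kappa\ge N$ it is
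$$\Theta\Big(\min\Big\{M,\ 1+\frac{\sqrt N}{b\,\bar r}\Big\}\Big),$$
where $\bar r$ is the least root-mean-square delay from the clients to one site (Corollary 1).

On these networks, then, PFL gains more than a constant factor only by adding capacity, and that gain needs no overlay.

Sec. II reviews related work. Sec. III gives the model and a single-PS algorithm, and Sec. IV proves its optimality. Sec. V treats capacity, Sec. VI treats topology, and Sec. VII concludes.

## II. Related Work

### A. Federated Learning

FedSplit [3] applies Peaceman–Rachford splitting to FL, with the contraction estimate of [4]. Its rounds are synchronous, so its time depends on the largest delay. Our Algorithm 1 reduces to it when all delays are equal. Moving strong convexity between the terms of a splitting is also a known device; see [5].

Without delays, the complexity of minimizing a finite sum is well understood. The term $\sqrt{N\kappa}$ is optimal by [7], and the logarithmic saving for $N\gg\kappa$ is due to [8]. Katyusha [6] allows mini-batches of size $\sqrt N$ without loss. We use the anchor momentum of [6] and the independent client pairs of [7]. What is new in Theorem 3 is that the optimal number of uploads is compatible with the optimal single-PS dependence on every client's delay.

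### B. Decentralized Parallel Learning

Arjevani and Shamir [9] proved round lower bounds. Scaman *et al.* [10] proved a bound proportional to the diameter when only the *average* loss must be well conditioned. That construction concentrates curvature on distant clients. Under the per-client smoothness assumed in [1] and here, the diameter is not the right parameter. The spectral-gap bound of [10] does assume per-client smoothness, but holds on specially chosen graphs. Even *et al.* [11] gave asynchronous upper bounds for heterogeneous delays. These results do not determine the advantage of many PSes over one in a given network.

Our hard instances use random rotations as in [7], [12], and smooth functions with piecewise structure related to those of [13]. We arrange their gradients along a metric tree, and then apply embedding theorems [19]–[21].

### C. Communications in FL

Marfoq *et al.* [14] design overlays that minimize the duration of a round. Tyurin [15] obtains nearly optimal times for nonconvex learning with link bandwidths, for a restricted class of algorithms. We study propagation delay together with PS capacity. Our energy argument follows the wave-variable method for delayed feedback [16], which was applied to distributed optimization in [17].

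## III. System Model and Algorithm Design

### A. System Model of PFL

There are $N\ge2$ clients, and the goal is the minimizer $x^*$ of $\frac1N\sum_jf_j$ on $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm.

*Assumption 1 (Losses):* Each $f_j$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu>1$.

Put $\theta=\kappa-1$ and $h_j(x)=(f_j(x)-\frac\mu2|x|^2)/(L-\mu)$. Then $h_j$ is convex and $1$-smooth, so
$$\langle\nabla h_j(x)-\nabla h_j(y),x-y\rangle\ge|\nabla h_j(x)-\nabla h_j(y)|^2.\tag{1}$$
With $G_j^*=\nabla h_j(x^*)$, optimality reads
$$x^*+\frac\theta N\sum_jG_j^*=0.\tag{2}$$
The size $R$ of an instance is given by $R^2=|x^*|^2+\frac1{NL^2}\sum_j|\nabla f_j(x^*)|^2$. Up to factors depending on $N$ and $\kappa$, it equals $\max_j|G_j^*|$.

*Assumption 2 (Local oracle):* Only client $j$ can access $f_j$. Given $y$ and $s>-1$, its oracle returns the unique solution of $x+s\nabla h_j(x)=y$, together with $h_j(x)$ and $\nabla h_j(x)$.

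This includes gradient evaluations ($s=0$) and all proximal steps of $f_j$.

*Assumption 3 (Network):* Clients occupy known points of a geodesic metric space, and $\operatorname{dist}$ is the propagation delay. Examples are a graph whose links are segments, Euclidean space, and the sphere. The designer places $M$ PSes anywhere. Every client may communicate with every PS, and PSes may communicate with each other.

Information between clients $j\ne k$ thus takes time at least
$$D_{jk}=\min_{\text{PS }i}\{\operatorname{dist}(j,i)+\operatorname{dist}(i,k)\}\ge\operatorname{dist}(j,k).\tag{3}$$

An *algorithm* fixes an increasing sequence of instants tending to infinity, and a finite bound on oracle calls at each instant. Neither depends on $d$ or on the losses. At an instant, each client may make adaptive calls and then send one *upload*, of arbitrary content, to any set of PSes. An upload can affect clients only at later instants. All other computation is unrestricted, and shared randomness is allowed. A designated PS holds the estimate $\hat x(t)$.

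*Assumption 4 (Capacity):* Each PS contributes capacity $b\in(0,\infty]$, and $B=Mb$. In any interval of length $t$, the PSes together receive at most $1+Bt$ uploads and send at most $1+Bt$ downloads. An upload is counted once, at its first arrival.

Free traffic between PSes and unrestricted message contents only strengthen the lower bounds. Algorithms 1 and 2 send one model vector per message and use no traffic between PSes.

*Definition 1:* An algorithm has *time constant* $\tau$ if, for some $C$,
$$\big(\mathbb E|\hat x(t)-x^*|^2\big)^{1/2}\le Ce^{-t/\tau}R$$
for all $t$, all $d$ and all losses satisfying Assumption 1. Let $\tau_M(b)$ be the infimum of $\tau$ over placements and algorithms.

Constants denoted by $C$ may depend on the network, $N$, $\kappa$ and the algorithm, but not on $t$, $d$ or the losses. Constants hidden in our bounds on time constants and speed-ups are absolute.

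### B. The Delay Norm

For $r\in\mathbb R^N$, define
$$\|r\|_\kappa=\inf\Big\{T>0:\ \frac\theta N\sum_j\sinh^2\frac{r_j}T\le1\Big\},\qquad T^*=\inf_o\big\|(\operatorname{dist}(j,o))_j\big\|_\kappa.\tag{4}$$
This is a norm, since $\sinh^2$ is even and convex, and it is monotone in each $|r_j|$. The function $y\mapsto\sinh^2\sqrt y$ is also convex. Direct evaluation and Jensen's inequality give
$$\sqrt\theta\le\|\mathbf 1\|_\kappa\le\sqrt\kappa,\qquad\|r\|_\kappa\ge\|\mathbf 1\|_\kappa\Big(\frac1N\sum_jr_j^2\Big)^{1/2}.\tag{5}$$
We assume that the clients are not all at one point, so $T^*>0$.

### C. A Single-PS Algorithm

The PS works in slots of length $\sigma$. It has *ports* $c$, with positive weights $\pi_c$ summing to one. In slot $n$ it holds an inbound vector $p_c(n)$ for each port and computes
$$v(n)=\sum_c\pi_cp_c(n),\qquad q_c(n)=2v(n)-p_c(n).\tag{6}$$
Its estimate is $v(n)$.

> **Algorithm 1.** Round each delay $r_j$ up to a positive multiple of $\sigma$. Give each client its own port. Set $\lambda=1/\|r\|_\kappa$, $t_j=\tanh(\lambda r_j)$, $\pi_j\propto\sinh(2\lambda r_j)$, and
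> $$\psi_j(x)=t_jx+(1/t_j-t_j)\nabla h_j(x).$$
> 1. In slot $n$, the PS computes (6) and sends $q_j(n)$ to client $j$.
> 2. The client solves $x+\psi_j(x)=q_j(n)$ with one oracle call and returns $x-\psi_j(x)$.
> 3. The PS uses this reply as $p_j(n+2r_j/\sigma)$. Until the first reply arrives, $p_j(n)=0$.

The algorithm gives distant clients a larger share of the total strong convexity. They then contract more per exchange, and all clients contract equally per unit time.

## IV. Convergence Analysis

### A. Convergence Rates

*Theorem 1:* Under Assumptions 1–4, fix any placement of PSes. Suppose the clients are mapped to points $\varphi_j$ of a finite metric tree $\mathcal T$, with $d_{\mathcal T}(\varphi_j,\varphi_k)\le D_{jk}$ for $j\ne k$. Then every time constant of every algorithm satisfies
$$\tau\ge\min_{o\in\mathcal T}\big\|(d_{\mathcal T}(\varphi_j,o))_j\big\|_\kappa.$$

*Theorem 2:* Under Assumptions 1–3, $\tau_1(\infty)=T^*$. Algorithm 1 approaches this value as $\sigma\to0$ and the location is optimized.

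We make two observations.

- Theorem 1 applies to any real function on the clients that is $1$-Lipschitz for $D$, because a segment is a tree.
- Let $\bar r=\inf_o(\frac1N\sum_j\operatorname{dist}(j,o)^2)^{1/2}$. For $\kappa\ge N$,
$$\sqrt\theta\,\bar r\le T^*\le2\sqrt\kappa\,\bar r.\tag{7}$$
The lower bound is (5). For the upper bound, each delay is at most $\sqrt N$ times the root mean square, and $\sinh y\le2y$ on $[0,\frac12]$. Waiting for the farthest client can therefore waste a factor of order $\sqrt N$.

### B. Analysis of Algorithm 1

In the analyses of algorithms, $\Delta$ denotes the difference between a variable and its starred value.

*Lemma 1 (Energy balance):* Let $\sum_c\pi_cp_c^*=x^*$ and $q_c^*=2x^*-p_c^*$. Suppose that for all $c$ and $n$,
$$\sum_{n'=0}^ne^{\nu n'}\mathbb E|\Delta p_c(n')|^2\le\sum_{n'=0}^{n-1}e^{\nu n'}\mathbb E|\Delta q_c(n')|^2+CR^2.\tag{8}$$
Then $\mathbb E|v(n)-x^*|^2\le CR^2e^{-\nu n}$.

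*Proof:* Expanding (6) gives $\sum_c\pi_c|\Delta q_c|^2=\sum_c\pi_c|\Delta p_c|^2$ in every slot. Average (8) with weights $\pi_c$. All terms with $n'<n$ cancel, and Jensen's inequality finishes the proof. □

For Algorithm 1, take $p_j^*=x^*-\psi_j(x^*)$. We have
$$\sinh(\lambda r_j)\cosh(\lambda r_j)\,\psi_j(x^*)=\sinh^2(\lambda r_j)\,x^*+G_j^*.$$
These vectors sum to zero by (2) and (4), so $\sum_j\pi_jp_j^*=x^*$.

In a local solve, put $G=\nabla h_j(x)$ and $Y=x-G$. The request and reply are
$$q=(1+t_j)(Y+G/t_j),\qquad p=(1-t_j)(Y-G/t_j).$$
By (1), $\langle\Delta Y,\Delta G\rangle\ge0$. Hence
$$|\Delta p|\le\frac{1-t_j}{1+t_j}|\Delta q|=e^{-2\lambda r_j}|\Delta q|.$$
The reply is used $2r_j/\sigma$ slots later, so (8) holds with $\nu=2\lambda\sigma$. The time constant is $1/\lambda$. Letting $\sigma\to0$ proves $\tau_1(\infty)\le T^*$.

### C. Hard Instances

*Lemma 2 (Gradients on a tree):* Let $\varphi_1,\dots,\varphi_N$ lie in a finite metric tree. Let $o$ minimize $\|(d_{\mathcal T}(\varphi_j,o))_j\|_\kappa$, with value $1/\lambda>0$. Put $r_j=d_{\mathcal T}(\varphi_j,o)$ and $S_j=\sinh(\lambda r_j)$. There are vectors $g_j(\alpha)$, $\alpha\in[0,\infty]$, in a Hilbert space such that
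$$\Delta_j(\alpha)=g_j(\infty)-g_j(\alpha),\qquad x^\circ=-\frac\theta N\sum_jg_j(\infty)$$
satisfy
$$\Delta_j(\alpha)\perp g_k(\alpha')\quad\text{whenever }\alpha-\alpha'\ge d_{\mathcal T}(\varphi_j,\varphi_k),\tag{9}$$
$$\langle\Delta_j(\alpha),x^\circ\rangle=\langle\Delta_j(\alpha),g_j(\infty)\rangle=|\Delta_j(\alpha)|^2=\frac{S_j^2e^{-2\lambda\alpha}}{2\lambda}.\tag{10}$$
Moreover, $g_j\equiv0$ if $r_j=0$.

*Proof:* The point $o$ also minimizes $\sum_j\sinh^2(\lambda d_{\mathcal T}(\varphi_j,\cdot))$. Differentiating along a branch at $o$ shows that no branch carries more than half of $\sum_j\sinh(2\lambda r_j)$. The branch totals are therefore the side lengths of a closed, possibly degenerate, planar polygon. This gives unit vectors $\epsilon_j\in\mathbb R^2$, equal within each branch, with
$$\sum_jS_j\cosh(\lambda r_j)\,\epsilon_j=0.$$

Define $A_j:L^2(\mathbb R)\to L^2(\mathbb R;\mathbb R^3)$ by
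$$(A_j\phi)(s)=\frac{S_j}2\big[(1,\epsilon_j)\,\phi(s+r_j)+(-1,\epsilon_j)\,\phi(s-r_j)\big].$$
The vectors $(1,\epsilon_j)$ and $(-1,\epsilon_j)$ are orthogonal, so $A_j$ is $S_j$ times an isometry. With $r_{\max}=\max_jr_j$, set
$$g_j(\alpha)=A_j\big(e^{-\lambda s}\mathbf 1_{\{-2r_{\max}<s\le\alpha\}}\big).$$

The inner product $\langle A_j\phi,A_k\phi'\rangle$ involves relative shifts $\pm(r_j-r_k)$. It involves shifts $\pm(r_j+r_k)$ only for different branches. Every shift has size at most $d_{\mathcal T}(\varphi_j,\varphi_k)$, so disjointness of supports gives (9).

For $s>-r_{\max}$,
$$x^\circ(s)=-\frac\theta Ne^{-\lambda s}\sum_k\big(-S_k^2,\ S_k\cosh(\lambda r_k)\epsilon_k\big)=e^{-\lambda s}(1,0).$$
Each $\Delta_j(\alpha)$ is supported in this region. Thus $\langle\Delta_j(\alpha),x^\circ\rangle=S_j^2\int_\alpha^\infty e^{-2\lambda s}ds$. The other identities in (10) follow from the isometry property. □

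We now turn these vectors into losses. Fix an algorithm and a time $t$. An *event* is a client together with an instant at most $t$. The *pattern* of an execution is the set of events whose uploads arrive at some PS by time $t$. Given a pattern, one event *reaches* another if a chain of local memory, these uploads and possible PS messages can connect them. Every event reaches itself.

*Lemma 3 (Hiding the gradients):* Let vectors $g_j(\alpha)$ satisfy $\langle\Delta_j(\alpha),x^\circ-g_j(\infty)\rangle=0$, with $\Delta_j$ and $x^\circ$ defined as above. Suppose that for every pattern allowed by Assumption 4, the events can be assigned finite *levels* with the following properties.

1. If an event of $k$ at level $\alpha_0'$ reaches an event of $j$ at level $\alpha_0$, then $\Delta_j(\alpha)\perp g_k(\alpha')$ for all $\alpha\ge\alpha_0$ and $\alpha'\le\alpha_0'$.
2. The vector $x^\circ$ has distance at least $\varepsilon>0$ from the span of all $g_k(\alpha')$ with $\alpha'$ at most the level of some event of $k$.

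Then some instance with $R\le C\max_j|g_j(\infty)|$ has $\mathbb E|\hat x(t)-x^*|^2\ge\varepsilon^2/8$.

*Proof:* There are finitely many patterns, so the set $\mathcal L$ of levels used is finite. Keep only the vectors with index in $\mathcal L\cup\{\infty\}$. Let $\Phi$ be a uniformly random isometry from their span, of dimension $d_0$, into $\mathbb R^d$.

For $\eta>0$, put $\varrho_\alpha=\eta\,|\{\alpha'\in\mathcal L:\alpha'\ge\alpha\}|$. Let $\mathcal K_j$ be the convex hull of the balls with centers $\Phi g_j(\alpha)$ and radii $\varrho_\alpha$. Define
$$h_j(x)=\tfrac12|x|^2-\tfrac12\min_{y\in\mathcal K_j}|x-y|^2.$$
Its gradient is the projection onto $\mathcal K_j$. Hence it is convex and $1$-smooth, and defines an admissible $f_j$.

*The minimizer.* At $\eta=0$, the hypothesis says that $\Phi x^\circ$ projects to $\Phi g_j(\infty)$. By (2), $x^*=\Phi x^\circ$. Enlarging a convex set by at most $a$ moves the projection of a point at distance $\ell$ by at most $\sqrt{2a\ell}$. Strong convexity therefore gives $x^*\to\Phi x^\circ$ and $G_j^*\to\Phi g_j(\infty)$ as $\eta\to0$, uniformly in $d$ and $\Phi$.

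*Truncated executions.* For each pattern, run the algorithm with exactly the uploads of that pattern, suppressing others and inserting empty ones where needed. At an event of level $\alpha_0$, let the oracle use only the balls with $\alpha\le\alpha_0$.

Let $V$ be the span of the vectors used by all events that reach this event. By induction, everything computed at the event depends only on the algorithm's randomness and $\Phi|_V$. Let a call return a point $x$ with truncated projection $y$, and put $\xi=x-y$.

For $\alpha>\alpha_0$, property 1 shows that $w=g_j(\alpha)-g_j(\alpha_0)$ is orthogonal to $V$. Given $\Phi|_V$, the vector $\Phi w$ is uniform on a sphere in a space of dimension at least $d-d_0$. By Chebyshev's inequality,
$$|\langle\Phi w,\xi\rangle|\le\eta|\xi|\tag{11}$$
fails with probability at most $|w|^2/(\eta^2(d-d_0))$. When (11) holds,
$$\langle\xi,\Phi g_j(\alpha)\rangle+\varrho_\alpha|\xi|\le\langle\xi,\Phi g_j(\alpha_0)\rangle+\varrho_{\alpha_0}|\xi|\le\langle\xi,y\rangle.$$
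If this holds for every omitted ball, then $y$ is also the projection onto $\mathcal K_j$, and the truncated answer is the true answer.

*The output.* By property 2, there is a unit vector $e$ orthogonal to all vectors used in this execution, with $\langle e,x^\circ\rangle\ge\varepsilon$. The same estimate gives $|\langle\Phi e,\hat x\rangle|\le\eta|\hat x|$ with probability tending to one as $d\to\infty$. In that case
$$(1+\eta)|\hat x-\Phi x^\circ|\ge\varepsilon-\eta|x^\circ|.$$

The numbers of patterns, calls and levels do not depend on $d$. Choose $\eta$ small, and then $d$ so large that all these estimates hold together with probability at least $1/2$. The true output then equals the truncated output for its own pattern, and its error is at least $\varepsilon/2$. Averaging over $\Phi$ gives a fixed instance. □

### D. Proofs of Theorems 1 and 2

*Proof of Theorem 1:* Assume that the stated minimum $1/\lambda$ is positive. Use Lemma 2, and let the level of an event be its time. Property 1 follows from (3) and (9).

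Choose $j$ with $S_j>0$. By (9), $\Delta_j(t+2r_{\max})$ is orthogonal to the span in property 2. By (10), that property holds with $\varepsilon=|\Delta_j(t+2r_{\max})|$, a fixed positive multiple of $e^{-\lambda t}$. The vectors $g_j(\infty)$ do not depend on $t$, so Lemma 3 gives $\tau\ge1/\lambda$. □

*Proof of Theorem 2:* The upper bound was proved in Sec. IV-B. For one PS, $D_{jk}=r_j+r_k$ is the metric of a star. Map its legs to geodesics from the PS to the clients. This map does not increase distances, so every point of the star has delay norm at least $T^*$. Apply Theorem 1. □

## V. Communication Cost Analysis

We now include capacity. Define
$$U=\frac N{\ln(1+\sqrt{N/\kappa})}.$$
Always $U\ge\sqrt{N\kappa}$, and $U=\Theta(\sqrt{N\kappa})$ for $\kappa\ge N$.

*Theorem 3:* Under Assumptions 1–4 with $\kappa\ge2$,
$$\max\Big\{\tau_M(\infty),\ \frac U{12Mb}\Big\}\le\tau_M(b)\le200\,T^*+\frac{2000\,U}{Mb}.$$
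The upper bound uses only gradient calls and places all PSes at one site. In particular, $\tau_1(b)=\Theta(T^*+U/b)$ in every network.

### A. Communication Traffic Lower Bound

Form $\lfloor N/2\rfloor$ disjoint pairs of clients. For each pair, apply Lemma 2 to a unit segment, with the pair at its ends and all other clients at its midpoint. The midpoint is optimal by symmetry and convexity. Since $2\theta\ge\kappa$,
$$\lambda=2\operatorname{arsinh}\sqrt{N/(2\theta)}\le4\ln(1+\sqrt{N/\kappa}).$$
Take the orthogonal direct sum of these constructions. Each client has nonzero vectors only in the summand of its own pair, so (10) still holds.

Given a pattern, let the level of an event be the number of uploads made by its pair at earlier instants. An unpaired client has level zero. Information passes between partners only through an upload, which raises the level by at least one. Thus (9) gives property 1 of Lemma 3.

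Some pair makes at most $n_0=(1+Bt)/\lfloor N/2\rfloor$ uploads. For a member $j$ of that pair, $\Delta_j(n_0+1)$ is orthogonal to the span in property 2. So $\varepsilon$ can be taken as a fixed positive multiple of $e^{-\lambda n_0}$. Lemma 3 gives
$$\tau\ge\frac{\lfloor N/2\rfloor}{B\lambda}\ge\frac U{12B}.$$
The bound $\tau_M(b)\ge\tau_M(\infty)$ is immediate.

### B. An Algorithm with Partial Participation

Fix $T>T^*$ and a site whose delays satisfy $\|r\|_\kappa\le T$. Put $\sigma=T/\sqrt\kappa$. For client $j$, let $\ell_j\in\{1,2,4,\dots\}$ be minimal with $\ell_j\sigma\ge2r_j$.

Clients with the same value $\ell_c$ share a port $c$. Let $N_c$ be their number and $H_c$ the average of their functions $h_j$. Set
$$w_c=e^{\nu\ell_c},\qquad u_c=5(w_c^2-1),\qquad Z_c=u_c^2+2u_c,\qquad\pi_c\propto N_cZ_c,$$
where $\nu>0$ is determined by
$$\frac\theta N\sum_cN_cu_c^2=1.\tag{12}$$
Also set
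$$K=\lceil U/\sqrt\kappa\rceil,\quad\beta=4/K,\quad\Gamma_c=1+u_c+\beta,\quad E_c=\Big\lfloor\frac{\ln(1+Ku_c/5)}{\ln w_c}\Big\rfloor\ge2.$$
Port $c$ divides the slots into blocks of $\ell_c$ slots, and the blocks into epochs of $E_c$ blocks. We omit the index $c$ when describing one port.

> **Algorithm 2.** The PS performs (6) in each slot. Each port starts with $x_0=y_0=a_0=0$, and performs the following step for block $k=0,1,\dots$
> 1. Put $z_k=(ux_k+y_k+\beta a_k)/\Gamma$. Sample $K$ clients of the port independently and uniformly, and form
> $$\hat G_k=\nabla H(a_k)+\frac1K\sum_{j\text{ sampled}}\big(\nabla h_j(z_k)-\nabla h_j(a_k)\big).$$
> 2. Use $p^{(k)}=(2ux_k-\hat G_k)/Z$ as the inbound vector throughout block $k$.
> 3. Let $q^{(k)}$ be the average of $q_c(n)$ over block $k-1$, with $q^{(0)}=0$. Put
> $$x_{k+1}=\tfrac12(p^{(k)}+q^{(k)}),\qquad y_{k+1}=(ux_{k+1}+y_k+\beta a_k)/\Gamma.$$
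> 4. The anchor $a_k$ is constant within an epoch. The next anchor is the average of that epoch's $y_{k+1}$, with weights proportional to $w^k$. Every client of the port reports its gradient once at each anchor.

The points $z_{k+1}$ and $a_{k+1}$ are known at the start of block $k$. A block lasts at least one round trip, so their gradients arrive in time. The gradients at zero are collected in a start-up phase.

All PS operations act separately on coordinates. As in [18], the $M$ PSes can each store a $1/M$ share of the coordinates, which divides the load evenly.

### C. Communication Time Analysis

For one port, put $G^*=\nabla H(x^*)$ and $p^*=(2ux^*-G^*)/Z$. Then $Z(x^*-p^*)=u^2x^*+G^*$. Equations (2) and (12) give $\sum_c\pi_cp_c^*=x^*$. Put $q^*=2x^*-p^*$, and define
$$\mathcal B(y,z)=H(y)-H(z)-\langle\nabla H(z),y-z\rangle,\qquad F(y)=\mathcal B(y,x^*)\ge0.$$

*Lemma 4 (One step of a port):* With $+$ denoting the next iterate,
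$$\frac Z4\,\mathbb E\big[|\Delta q|^2-w^2|\Delta p|^2\big]\ge\mathbb E\Big[u\big((1+\tfrac u2)|\Delta x^+|^2-|\Delta x|^2\big)+\frac{\Gamma F(y^+)-F(y)-\beta F(a)}u\Big].\tag{13}$$

*Proof:* Put $\delta=x^+-x$ and $e=\hat G-\nabla H(z)$. Then
$$Z\Delta p=2u\Delta x^+-2u\delta-\nabla F(z)-e.\tag{14}$$
Since $\Delta q=2\Delta x^+-\Delta p$,
$$\frac Z4\big(|\Delta q|^2-|\Delta p|^2\big)=(u^2+u)|\Delta x^+|^2-u|\Delta x|^2+u|\delta|^2+\langle\nabla F(z)+e,\Delta x^+\rangle.\tag{15}$$

The updates give $y^+-z=u\delta/\Gamma$ and
$$u\Delta x^+=\Gamma(y^+-z)+(z-y)+\beta(z-a)+u(z-x^*).$$
Take the inner product with $\nabla F(z)$. Use smoothness on the first term, and $\langle\nabla F(z),z-z'\rangle=F(z)-F(z')+\mathcal B(z',z)$ on the others. Since $\mathcal B(x^*,z)\ge\frac12|\nabla F(z)|^2$ and $\Gamma\ge1$,
$$u\langle\nabla F(z),\Delta x^+\rangle\ge\Gamma F(y^+)-F(y)-\beta F(a)+\beta\mathcal B(a,z)+\frac u2|\nabla F(z)|^2-\frac{u^2}2|\delta|^2.$$

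Given $(x,y,a)$, the noise $e$ has mean zero and second moment at most $2\mathcal B(a,z)/K$, by convexity and smoothness of each $h_j$. Hence
$$\beta\,\mathbb E\mathcal B(a,z)\ge2\mathbb E|e|^2,\qquad\mathbb E\langle e,\Delta x^+\rangle=\mathbb E\langle e,\delta\rangle\ge-\mathbb E\Big[\frac u4|\delta|^2+\frac{|e|^2}u\Big].$$
The expectation of (15) is therefore at least the right side of (13) plus $\mathbb EJ$, where
$$J=\frac{u^2}2|\Delta x^+|^2+\frac u4|\delta|^2+\frac12|\nabla F(z)|^2+\frac{|e|^2}u.$$
Cauchy–Schwarz applied to (14) gives $Z^2|\Delta p|^2\le(10+17u)J\le20ZJ/u$. Thus $J\ge\frac Z4(w^2-1)|\Delta p|^2$. □

*Proof of the upper bound in Theorem 3:*

*Convergence.* Multiply (13) by $w^k$ and sum over $k\le k_1$. Since $w\le1+u/10$, the terms in $x$ sum to at least $-CR^2$. Convexity and the anchor rule give
$$\sum_{k\le k_1}w^kF(a_k)\le CR^2+w^E\sum_{k\le k_1}w^kF(y_{k+1}).$$
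Also,
$$w+\beta w^E\le1+u/10+\beta(1+Ku/5)\le\Gamma.$$
So the terms in $F$ sum to at least $-CR^2$ as well. After dividing by $Zw/4$,
$$\sum_{k\le k_1}w^{k+1}\mathbb E|\Delta p^{(k)}|^2\le\sum_{k\le k_1}w^{k-1}\mathbb E|\Delta q^{(k)}|^2+CR^2.$$
In block $k$ we have $e^{\nu n'}\le w^{k+1}$. For $k\ge1$, Jensen's inequality gives
$$\ell w^{k-1}|\Delta q^{(k)}|^2\le\sum_{n'\in\text{block }k-1}e^{\nu n'}|\Delta q_c(n')|^2.$$
Taking $k_1=\lfloor n/\ell\rfloor$ proves (8). By Lemma 1, the time constant is $2/\nu$ slots.

*Size of $\nu$.* We have $u_c\le10\sinh(2\nu\ell_c)\le\sinh(20\nu\ell_c)$ and $\ell_j\le1+4r_j/\sigma$. By (12) and (5),
$$\frac1{20\nu}\le\|(\ell_j)_j\|_\kappa\le\sqrt\kappa+\frac{4T}\sigma=5\sqrt\kappa.$$
Thus $\nu\ge1/(100\sqrt\kappa)$.

*Traffic.* Count repeated samples separately, so that message counts are deterministic. The first $n$ slots use at most $\Lambda n+C$ uploads, and as many downloads, where
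$$\Lambda=\sum_c\Big(\frac K{\ell_c}+\frac{N_c}{\ell_cE_c}\Big)\le2K+\frac{2\nu N}{\ln(1+2K\nu)}.$$
Here $2K\le4U/\sqrt\kappa\le400\nu U$. Moreover $2K\nu\ge\sqrt{N/\kappa}/50$, so concavity gives $\ln(1+2K\nu)\ge N/(50U)$. Therefore $\Lambda\le500\nu U$.

*Scheduling.* At each slot boundary, insert a pause in which the due replies are received and the new requests are sent, at spacing $1/B$. Clients time their replies accordingly. Pauses only increase the time available for propagation, and Assumption 4 now holds. The time constant is at most
$$\frac2\nu\Big(\sigma+\frac{2\Lambda}B\Big)\le200T+\frac{2000U}B.$$
Let $T\downarrow T^*$. □

## VI. Impacts of Network Topology and Mixing Matrix

Define the optimal speed-up $\mathcal S_M(b)=\tau_1(b)/\tau_M(b)$, for $M\ge2$.

*Theorem 4:* Under Assumptions 1–3, the speed-up $\mathcal S_M(\infty)$ satisfies the following.

1. On every finite metric tree, it equals $1$.
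2. In Euclidean $\mathbb R^m$, it is at most $\sqrt m$. Its supremum over client populations, $M$ and $\kappa$ equals $\sqrt m$.
3. On the two-dimensional sphere, it is at most $2+2\pi$. On weighted planar graphs, it is $O(1)$.
4. In every network, it is $O(\log M)$. For all large $M$ and all $\kappa\ge2$, some network attains $\Omega(\log M)$.

*Corollary 1:* Under Assumptions 1–4 with $\kappa\ge2$, on trees, planar graphs, the plane and the sphere,
$$\tau_M(b)=\Theta\Big(T^*+\frac U{Mb}\Big),\qquad\mathcal S_M(b)=\Theta\Big(\min\Big\{M,\ 1+\frac U{bT^*}\Big\}\Big).$$
For $\kappa\ge N$, the speed-up is $\Theta(\min\{M,1+\sqrt N/(b\bar r)\})$. In arbitrary networks, these formulas hold within a factor $O(\log M)$.

The corollary follows from Theorems 2–4 and (7). We now prove Theorem 4.

### A. Upper Bounds on the Speed-Up

Fix a placement and a time constant $\tau$. Part 1 follows by applying Theorem 1 to the network itself.

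For part 2, let $X_j\in\mathbb R^m$ be the client positions. Theorem 1, applied to coordinate $i$, gives $o_i$ with $\frac\theta N\sum_j\sinh^2((X_{ji}-o_i)/\tau)\le1$. Convexity of $\sinh^2\sqrt y$ gives
$$\sinh^2\frac{|X_j-o|}{\sqrt m\,\tau}\le\frac1m\sum_{i=1}^m\sinh^2\frac{X_{ji}-o_i}\tau.$$
Averaging over $j$ yields $T^*\le\sqrt m\,\tau$.

*Lemma 5 (Reduction to the line):* Let $\varphi$ be a random real function on the clients, always $1$-Lipschitz for $D$. If
$$\sum_{j,k}\operatorname{dist}(j,k)\le A\,\mathbb E\sum_{j,k}|\varphi_j-\varphi_k|,$$
then $T^*\le(2+2A)\tau$.

*Proof:* Put $\tau'=\tau/\|\mathbf 1\|_\kappa$. By Theorem 1, every $1$-Lipschitz $\varphi$ has a center $a$ with $\|\varphi-a\mathbf 1\|_\kappa\le\tau$. By (5), the mean of $|\varphi_j-a|$ is at most $\tau'$. The mean pairwise delay is therefore at most $2A\tau'$.

Choose a client $o$ such that $r_j=\operatorname{dist}(j,o)$ has mean at most $2A\tau'$. The function $r$ is itself $1$-Lipschitz, so its center satisfies $|a|\le(2A+1)\tau'$. Hence $\|r\|_\kappa\le\tau+|a|\,\|\mathbf 1\|_\kappa\le(2+2A)\tau$. □

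*Sphere.* Project onto a uniformly random direction in $\mathbb R^3$. The expected difference is half the chord, which is at least $1/\pi$ times the arc. Thus $A=\pi$.

*Planar graphs.* Rabinovich [21] proved that every planar shortest-path metric has a $1$-Lipschitz map to the line that preserves the average distance between vertices up to an absolute constant. To average over clients, attach the same large number of very short pendant edges at each client and pass to the limit. Thus $A=O(1)$.

*Arbitrary networks.* Every $M$-point metric has a random $1$-Lipschitz real function $\chi$ with
$$\mathbb E|\chi(i)-\chi(i')|\ge\frac{\operatorname{dist}(i,i')}{A_0\ln M}$$
for all pairs, where $A_0$ is absolute [19], [20]. Apply this to the PSes. Let $i(j)$ be the PS nearest to client $j$, at distance $r_j$. For $j\ne k$, (3) gives
$$r_j+r_k\le D_{jk},\qquad\operatorname{dist}(i(j),i(k))\le2D_{jk}.$$
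With probability $1/2$, take $\varphi_j=\chi(i(j))/2$. Otherwise take $\varphi_j=\pm r_j$ with independent fair signs. Both functions are $1$-Lipschitz for $D$, and for $j\ne k$,
$$\mathbb E|\varphi_j-\varphi_k|\ge\frac{r_j+r_k}4+\frac{\operatorname{dist}(i(j),i(k))}{4A_0\ln M}.$$
The triangle inequality gives $A=O(\log M)$. This proves all upper bounds in Theorem 4.

### B. Training with a Mixing Matrix

To attain $\sqrt m$, we need a parallel algorithm with a precise leading constant. Negative mixing weights are allowed.

*Lemma 6:* Let $W$ be a symmetric $N\times N$ matrix with $W\mathbf 1=\mathbf 1$, whose eigenvalues on $\mathbf 1^\perp$ lie in $[-1,1-\gamma]$ for some $\gamma>0$. Suppose a placement has $D_{jk}\le T_0$ whenever $j\ne k$ and $W_{jk}\ne0$. Then
$$\tau_M(\infty)\le\frac{T_0}{\operatorname{arcosh}(1+\gamma/\kappa)}.$$

*Proof:* Put $\xi_0=1+\gamma/\kappa$, $\rho=e^{-\operatorname{arcosh}\xi_0}$, $\Xi=W+(\gamma/\kappa)I$ and $c_0=(1-\rho)/(1+\rho)$. Define the power series
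$$\Psi(\zeta)=\sum_{s\ge0}\Psi_s\zeta^s=c_0\frac{1+\zeta}{1-\zeta}\Big[I+\theta(1-2\xi_0\zeta+\zeta^2)\big((1+\zeta^2)I-2\zeta\Xi\big)^{-1}\Big].$$
Stack the clients' vectors, and run
$$x(n)-G(n)=-\sum_{s=0}^n\rho^s\Psi_sG(n-s),\qquad G_j(n)=\nabla h_j(x_j(n)).\tag{16}$$
Each $\Psi_s$ is a polynomial in $W$ of degree at most $s$, so one step per time $T_0$ is feasible. Since $\Psi_0=c_0\kappa I$, each client's implicit equation is one oracle call.

On $\mathbf 1$, $\Psi(\zeta)$ equals $c_0\kappa(1+\zeta)/(1-\zeta)$. On an eigenvector of $\Xi$ in $\mathbf 1^\perp$ with eigenvalue $\xi$, it equals
$$c_0\Big[a\frac{1+\zeta}{1-\zeta}+(\kappa-a)\frac{1-\zeta^2}{1-2\xi\zeta+\zeta^2}\Big],\qquad a=1-\frac{\theta\gamma}{\kappa(1-\xi)}.$$
Here $-1\le\xi\le1-\theta\gamma/\kappa$, so $0\le a\le1$. Both fractions have bounded Taylor coefficients. Their real parts are averages of Poisson kernels, and are positive in the unit disk.

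Since $1-2\xi_0\rho+\rho^2=0$, we also have $\Psi(\rho)=I+\frac\theta N\mathbf 1\mathbf 1^T$. By (2), $\mathbf 1x^*-G^*=-\Psi(\rho)G^*$.

Fix $\rho_1\in(\rho,1)$, and put $y(n)=\rho_1^{-n}\Delta G(n)$ and $z(n)=\rho_1^{-n}(\Delta x(n)-\Delta G(n))$. Then (16) becomes
$$z(n)=-\sum_{s\le n}(\rho/\rho_1)^s\Psi_sy(n-s)+e(n),\qquad e(n)=\rho_1^{-n}\sum_{s>n}\rho^s\Psi_sG^*,$$
where $\sum_n|e(n)|^2\le CR^2$. On the circle $|\zeta|=\rho/\rho_1$, we have $\operatorname{Re}\Psi\succeq\eta I$ for some $\eta>0$. Inequality (1) and Parseval's identity give, for every $n_1$,
$$0\le\sum_{n\le n_1}\langle y(n),z(n)\rangle\le-\eta\sum_{n\le n_1}|y(n)|^2+CR\Big(\sum_{n\le n_1}|y(n)|^2\Big)^{1/2}.$$
So $y$, and hence $z$, is bounded by $CR$. Therefore $|\Delta x(n)|\le C\rho_1^nR$. One client reports its iterates to the designated PS. Let $\rho_1\downarrow\rho$. □

By Theorem 2, (5) and Lemma 6,
$$\mathcal S_M(\infty)\ge\frac{\bar r\sqrt\theta}{T_0}\operatorname{arcosh}(1+\gamma/\kappa)\ \xrightarrow[\kappa\to\infty]{}\ \frac{\bar r\sqrt{2\gamma}}{T_0}.\tag{17}$$

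### C. Case Study

*1) Expanders:* For every large even $M$, there is a cubic graph on $M$ vertices whose normalized adjacency matrix has $\gamma$ bounded below by an absolute constant [22]. Give the links unit delay, and place one client and one PS at each vertex. Then $T_0=1$. A ball of radius $r$ contains $O(2^r)$ vertices, so $\bar r=\Omega(\log M)$. For $\kappa\ge2$, (17) gives $\mathcal S_M(\infty)=\Omega(\log M)$. For odd $M$, leave one PS unused. This completes part 4.

*2) Euclidean space:* Index clients by $m$ binary strings of length $\ell$. Place each client at the vector of Hamming weights of its strings, and put a PS at every occupied point. Then $D_{jk}$ is the Euclidean distance and $\bar r=\sqrt{m\ell}/2$.

Let $W_i$ be the transition matrix that flips a uniformly random bit of string $i$. These symmetric matrices commute, and each has eigenvalues $1-2k/\ell$ for $0\le k\le\ell$. Write their joint eigenvalues as $(\cos\omega_i)_i$ with $\omega\in[0,\pi]^m$. On $\mathbf 1^\perp$ we have $|\omega|\ge2/\sqrt\ell$.

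Fix $\varrho>0$ and $0<\eta<1/2$. Let $\chi(\omega)=\prod_i\big(\sin(\omega_i/2)/(\omega_i/2)\big)^2$, whose translates by $2\pi\mathbb Z^m$ sum to one. Define
$$P(\omega)=(1-\eta)\sum_{k\in\mathbb Z^m}\chi(\omega+2\pi k)\cos\big(\varrho|\omega+2\pi k|\big)+\frac\eta m\sum_i\cos\omega_i.$$
Then $|P|\le1$ and $P(0)=1$.

The integrable function $\chi(\omega)\cos(\varrho|\omega|)$ extends to an entire function bounded by $e^{(\varrho+\sqrt m)|\operatorname{Im}\omega|}$. By the Paley–Wiener–Schwartz theorem, its Fourier transform vanishes outside the ball of radius $\varrho+\sqrt m$. Since $P$ is even in each variable,
$$P(\omega)=\sum_{k\in\mathbb Z_{\ge0}^m,\ |k|\le\varrho+\sqrt m}c_k\prod_i\cos(k_i\omega_i).$$
Define $W$ by replacing each $\cos(k_i\omega_i)$ with the Chebyshev polynomial of degree $k_i$ in $W_i$. Its eigenvalues are the values $P(\omega)$. It links only clients within distance $T_0=\varrho+\sqrt m$.

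The function $1-P$ is continuous and positive on $[0,\pi]^m\setminus\{0\}$. Near zero,
$$1-P(\omega)\ge(1-\eta)\chi(\omega)\big(1-\cos(\varrho|\omega|)\big)\ge(1-2\eta)\varrho^2|\omega|^2/2.$$
For large $\ell$, we may therefore take $\gamma=2(1-2\eta)\varrho^2/\ell$. The limit in (17) is
$$\sqrt m\,\sqrt{1-2\eta}\;\frac\varrho{\varrho+\sqrt m}.$$
Letting $\eta\to0$ and $\varrho\to\infty$ completes part 2 and the proof of Theorem 4. □

*3) The five topologies of [1]:* Consider complete, ring, 2d-torus, balanced binary tree and barbell networks, with unit links and equally many clients at each vertex. Each has two sets, each containing a constant fraction of the clients, at distance proportional to the diameter. Apply Theorem 1 to the distance from one set. By (5), $\tau=\Omega(\|\mathbf 1\|_\kappa\cdot\text{diameter})$, and a single PS matches this order. With unlimited capacity, none of these networks allows more than a constant speed-up, although their spectral gaps differ polynomially in $M$.

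## VII. Conclusion

For smooth, strongly convex FL with exact local oracles, we determined the asymptotic value of both reasons for using parallel PSes. With unlimited capacity, geographic distribution gains nothing on trees, at most $\sqrt2$ in the plane and $O(\log M)$ in general, and these bounds are tight. On planar networks and the sphere, for $\kappa\ge2$, added capacity gives a linear speed-up until about $1+U/(bT^*)$ PSes are deployed, and one site suffices to obtain it.

These results do not cover stochastic gradient noise, savings from compression, link bandwidths or PS failures, any of which may favor a distributed deployment. We have not optimized the constants of Algorithm 2 or evaluated it experimentally.
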